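\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\1}{\mathbf 1}
\newcommand{\risk}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{The price of adaptive logging\\ for off-policy CDF inference under drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro gave a time-uniform confidence band for the off-policy cumulative distribution function (CDF) in contextual bandits. It tolerates adaptive logging and shrinks at the rate $\sqrt{\log t/t}$, with a logarithm that comes from a union bound over quantiles. We show that when reward distributions may drift exogenously, this rate is still attainable for the running average CDF, and no procedure can improve it. The lower bound uses a single logging algorithm that is fully known to the analyst, iid contexts, bounded reward densities, and importance weights with conditional second moments at most two. We then determine the minimax sup-norm error under exogenous drift at a fixed sample size $n$. If the weights have average second moment at most $\chi$ and are bounded by $B$, where $2\le\chi\le\min\{B,n\}$, and logging proceeds in $b$ batches, the error is of order $\sqrt{(\chi/n)\min\{b,\log(eB/\chi),\log(en/\chi)\}}$. For fixed $\chi\ge2$, unrestricted batches, and $B\to\infty$ polynomially more slowly than $\sqrt n$, we find the exact constant: the error is asymptotic to $\sqrt{(\chi-1)\log B/(6n)}$.
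\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Off-policy evaluation uses data collected by one policy to learn about the rewards of another. Waudby-Smith et al.\ \cite{wwrkm} developed anytime-valid methods for this task that allow the logging policy to learn as it goes and need no bound on the importance weights. For the mean reward, their confidence sequences track a drifting target at the iterated-logarithm rate. For the whole CDF, their band \cite[Theorem 3]{wwrkm} covers a constant target at the slower rate $\sqrt{\log t/t}$.

It is natural to hope for a band that both tracks drift and avoids the extra logarithm. In the classical theory, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{dkw} says that estimating a CDF everywhere is no harder, in rate, than estimating it at one point. This paper shows that the hope fails, and measures by how much.

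\subsection{Contextual bandits and the time-varying off-policy CDF}

At time $t$, a logging algorithm selects a policy $h_t$ from the history $\Hcal_{t-1}$. A context $X_t$ arrives, an action $A_t\sim h_t(\cdot\mid X_t)$ is played, and a real reward $R_t$ is observed. Any random seed of the algorithm belongs to $\Hcal_0$. The target policy $\pi$ is absolutely continuous with respect to each $h_t$. Write
\[
w_t:=\frac{\pi(A_t\mid X_t)}{h_t(A_t\mid X_t)},\qquad W_t:=\sum_{i=1}^tw_i^2,\qquad \widehat F_t(r):=\frac1t\sum_{i=1}^tw_i\1(R_i\le r).
\]
As in \cite{wwrkm}, environments are \emph{exogenous}: the law of $X_t$, and the law of $R_t$ given $(X_t,A_t)$, may depend on $t$ and on earlier contexts, but not on earlier actions or rewards. Our target is
\[
F_t(r):=\frac1t\sum_{i=1}^tG_i(r),\qquad G_i(r):=\PP_\pi(R_i\le r\mid X_1,\dots,X_i).
\]
For a deterministic target policy and deterministic rewards, this is the finite-population CDF of design-based causal inference.

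Call an environment \emph{memoryless} if its contexts are independent and its reward laws ignore earlier contexts. One may then prefer the target $\bar F_t:=t^{-1}\sum_{i\le t}\bar G_i$, where $\bar G_i:=\EE G_i$. The two targets differ by $O_\PP(t^{-1/2})$. All of our lower bounds use memoryless environments and hold for either target.

\subsection{Desiderata for a lower bound}

We want to locate an obstacle in the problem itself, so we ask for four properties.
\begin{enumerate}
\item \textbf{Arbitrary procedures.} The bound should apply to every estimator or band, whether or not it uses importance weighting.
\item \textbf{A known logging algorithm.} The analyst should be given the algorithm and everything that it observes.
\item \textbf{A benign environment.} The environment should not react to the data, and the weights should have small second moments.
\item \textbf{No reliance on optional stopping.} The obstacle should be present at a prespecified sample size.
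\end{enumerate}

\subsection{Outline and contributions}

Section~\ref{sec:warmup} extends the $\sqrt{\log t/t}$ rate to exogenous drift, without smoothness assumptions. Section~\ref{sec:lower} shows that this rate is optimal (Theorem~\ref{thm:anytime}) and gives the fixed-time minimax rate in terms of the weights and the number of batches (Theorem~\ref{thm:rate}). Section~\ref{sec:constant} finds the exact constant when the bound on the weights diverges polynomially more slowly than $\sqrt n$, together with an estimator that attains it (Theorem~\ref{thm:constant}). Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

The closest works are \cite{wwrkm} and Mineiro and Howard \cite{mh}; we compare with them at the end of Section~\ref{sec:constant}. Time-uniform bands for iid data appear in \cite{hr}, and \cite{hzr} gives further anytime-valid constructions. Fixed-time bounds for off-policy CDFs appear in \cite{uno,hlla,wlw}. Khamaru et al.\ \cite{khamaru} prove a logarithmic price of adaptivity in a different problem, linear regression.

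Our proofs borrow several ideas. Binary search against thresholds is the standard obstruction in online learning and for martingale Glivenko--Cantelli theorems \cite{littlestone,rst}. Running it in blocks yields square-root lower bounds \cite{bps}, including against smoothed adversaries \cite{hrs}. In those works the data source adapts, whereas here it cannot. We also use additive secret sharing \cite{isn} to build a form of oblivious transfer \cite{np}; cryptographic devices were used for other lower bounds on adaptivity in \cite{hu}. The exact constant draws on posterior matching \cite{horstein,sf}, the exponential-weights potential \cite{cbl}, and Watson's centered Brownian bridge \cite{watson}.

\subsection{Notation}

We write $\|\cdot\|$ for the supremum norm and $c,C$ for positive universal constants. The symbol $\EE_i$ denotes expectation given $\Hcal_{i-1}$ and the \emph{entire} context sequence. Exogeneity implies $\EE_i[w_i\1(R_i\le r)]=G_i(r)$. A \emph{time-uniform $(1-\alpha)$-band} is an adapted sequence $[L_t,U_t]$ with
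\[
\PP\big(\forall t,\ \forall r,\ L_t(r)\le F_t(r)\le U_t(r)\big)\ge1-\alpha .
\]

\section{Warmup: A band for the time-varying CDF}\label{sec:warmup}

The proof of \cite[Theorem 3]{wwrkm} discretizes the quantiles of a constant CDF. Under drift the quantiles move, which led \cite{mh} to discretize reward values instead. Exogeneity offers another way out: given the contexts, the quantiles of a \emph{future} average $F_n$ are nonrandom, so they can serve as a grid at all earlier times.

\begin{proposition}[Time-uniform band under exogenous drift]\label{prop:band}
Let $\bar w_t:=t^{-1}\sum_{i\le t}w_i$ and
\[
\mathfrak B_t:=\frac1t\left(1+\sqrt{(1+W_t)\log\frac{64t^4(1+W_t)}{\alpha^2}}\right).
\]
For every logging algorithm and exogenous environment, $L_t:=\widehat F_t-\mathfrak B_t$ and $U_t:=\widehat F_t+1-\bar w_t+\mathfrak B_t$ form a time-uniform $(1-\alpha)$-band. If $\EE[w_t^2\mid\Hcal_{t-1}]$ is bounded by a constant and $W_t=O(t)$ almost surely, its width is $O(\sqrt{\log t/t})$ almost surely.
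\end{proposition}

The proof, in Appendix~\ref{proof:band}, is a crude union bound. We now show that no other argument can give a better rate.

\section{The logarithm cannot be removed}\label{sec:lower}

\begin{theorem}[Lower bound for time-uniform bands]\label{thm:anytime}
Let the actions be $\{0,1\}$, let $\pi$ always play $1$, and let the contexts be iid uniform on $[0,1]$. For each $\eps>0$ there are a deterministic logging algorithm and a family $\mathcal P$ of memoryless environments with the following properties.
\begin{enumerate}
\item[(a)] Throughout $\mathcal P$, we have $\EE[w_t^2\mid\Hcal_{t-1}]\le2$ and $W_t=O(t)$ almost surely.
\item[(b)] Every $\bar G_t$ has density at most $2$ on $[0,1]$ and is within $C\sqrt{\log(et)/t}$ of the uniform CDF.
\item[(c)] If $[L_t,U_t]$ is a time-uniform $(1-\alpha)$-band throughout $\mathcal P$, then in some environment of $\mathcal P$, with probability at least $1-2\alpha-\eps$,
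\[
\|U_t-L_t\|\ge c\sqrt{\frac{\log t}{t}}\qquad\text{for all sufficiently large }t.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:anytime}. By (a), Proposition~\ref{prop:band} matches this bound. By (b), a drift of the same order as the width of the band is enough to force it.

\subsection{How a known algorithm can hide an error}

The algorithm runs a binary search of depth $d\asymp\log n$ on the reward axis. In each of $d$ phases it samples one rare context very seldom. This leaves an uncertainty of order $\sqrt{n/d}$ in $nF_n$ on one interval. The search then moves inside or outside that interval. If it always moves inside when the unknown error is positive, the errors accumulate at its endpoint to order $d\sqrt{n/d}=\sqrt{nd}$.

The difficulty is that the algorithm must learn the signs of these errors, while the analyst, who sees the same data, must not. We let the environment supply \emph{hints}. A hint states whether an unknown parameter exceeds its posterior median. Either all hints are true or all are false, according to one hidden sign $\zeta$. Given the data, a hint is a fair coin in both cases, so it reveals nothing about $\zeta$. The analyst thus knows where the errors have accumulated but cannot tell in which direction.

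An exogenous environment does not know which data will be observed. It therefore stores, in the low-order digits of its rewards, a separate hint for each relevant outcome. Secret sharing lets the algorithm read the appropriate hint and, with high probability, no other, while keeping the probability of the target action positive.

\subsection{The minimax rate at a fixed time}

An algorithm uses \emph{$b$ batches} if there are deterministic times $0=n_0\le\dots\le n_b=n$ such that $h_t$ is $\Hcal_{n_{j-1}}$-measurable whenever $n_{j-1}<t\le n_j$. Define
\[
\risk_n(\chi,B,b):=\sup_{\text{algorithms}}\ \inf_{\widetilde F}\ \sup_{\text{environments}}\EE\|\widetilde F-F_n\| .
\]
The outer supremum runs over context and action spaces, target policies, and logging algorithms with $b$ batches and $\pi/h_t\le B$. The inner one runs over exogenous environments with $\EE W_n\le\chi n$. The estimator $\widetilde F$ may be tailored to the algorithm. The values $B=\infty$ and $b=\infty$ impose no restriction.

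\begin{theorem}[Minimax rate]\label{thm:rate}
Let $2\le\chi\le\min\{B,n\}$ and $b\ge1$, and set
\[
\Lambda:=\min\{b,\ \log(eB/\chi),\ \log(en/\chi)\}.
\]
Then
\[
c\sqrt{\frac{\chi\Lambda}{n}}\le\risk_n(\chi,B,b)\le C\sqrt{\frac{\chi\Lambda}{n}},
\]
and the upper bound is attained by the importance-weighted CDF $\widehat F_n$.
\end{theorem}

The proof is in Appendix~\ref{proof:rate}. At any one threshold, $\widehat F_n$ has error at most $\sqrt{\chi/n}$ in root mean square, so $\sqrt\Lambda$ is the cost of uniformity. The DKW rate survives if the number of batches or the ratio $B/\chi$ is bounded. Logarithmically many batches are already as costly, up to constants, as full adaptivity.

\section{The exact constant}\label{sec:constant}

To attain the best constant, we add a control variate to the part of the weight that exceeds one. Let $e_i:=(w_i-1)_+$ and $\eta:=(\log B)^4/((\chi-1)n)$. Starting from $\widehat G_1:=0$, define
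\begin{align}
\widehat G_{i+1}(r)&:=(1-\eta e_i^2)\,\widehat G_i(r)+\eta e_i^2\,\1(R_i\le r),\label{eq:ewma}\\
\widetilde F_n(r)&:=\widehat F_n(r)-\frac1n\sum_{i=1}^n(e_i-\EE_ie_i)\,\widehat G_i(r).\label{eq:estimator}
\end{align}
The number $\EE_ie_i$ is computable from $\pi$, $h_i$ and $X_i$. This is a doubly robust correction whose reward predictor is a moving average of the heavily weighted observations.

\begin{theorem}[Exact price of adaptive logging]\label{thm:constant}
Fix $\chi\ge2$ and $\gamma<1/2$. If $B=B_n\to\infty$ with $B_n\le n^\gamma$, then
\[
\risk_n(\chi,B,\infty)=(1+o(1))\sqrt{\frac{(\chi-1)\log B}{6n}},
\]
and the upper bound is attained by \eqref{eq:estimator}.
\end{theorem}

The two halves are proved in Appendices~\ref{proof:upper} and~\ref{proof:lower}.

\begin{remark}[Why $1/6$?]
An indicator has variance at most $1/4$, so a union bound over $B$ thresholds suggests the constant $1/2$. However, noise shared by all candidate thresholds cannot help a search choose among them. What matters is the variance \emph{across} candidates. For uniform $\Upsilon$ and any $u\in[0,1]$, the variable $\1(\Upsilon>u)-\Upsilon$ is uniform on an interval of length one. Its variance $1/12$ replaces $1/4$.
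\end{remark}

\begin{remark}[Unbounded weights]
Letting $\gamma\uparrow1/2$ in Theorem~\ref{thm:constant} and using \eqref{eq:unbounded} below shows that, for fixed $\chi\ge2$, all limit points of $\risk_n(\chi,\infty,\infty)/\sqrt{\log n/n}$ lie between $\sqrt{(\chi-1)/12}$ and $\sqrt\chi$. We have not determined the constant in this case.
\end{remark}

\paragraph{Comparison with prior work.}
To our knowledge, no earlier result shows that adaptive logging worsens the minimax rate for a CDF in an environment that does not react to the data.
\begin{itemize}
\item \textbf{WWRKM24.} The band of \cite{wwrkm} covers a constant CDF. Proposition~\ref{prop:band} obtains the same rate under drift, with larger constants. Theorem~\ref{thm:anytime} shows that every such extension must keep the logarithm.
\item \textbf{MH23.} The bands of \cite{mh} allow more general, reactive environments. Their width guarantees assume smoothness and contain logarithmic factors. The impossibility result that they cite \cite{rst} concerns the empirical CDF under a reactive, nonsmooth source. Theorem~\ref{thm:anytime} shows that a factor $\sqrt{\log t}$ is necessary off-policy for every band, even with an oblivious source of density at most two.
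\item \textbf{HLLA21 and HR22.} The rate $n^{-1/2}$ of \cite{hlla} assumes a fixed logging policy and bounded weights. The iterated-logarithm rate of \cite{hr} assumes iid on-policy data. Theorems~\ref{thm:anytime} and~\ref{thm:rate} show that neither rate extends to adaptive logging under drift and a second-moment bound alone.
\end{itemize}

\section{Summary \& extensions}

Under exogenous drift, the rate $\sqrt{\log t/t}$ for off-policy CDF bands is optimal. The logarithm appears at a fixed sample size, and knowing the logging algorithm does not remove it. Limiting the number of batches, or the ratio of the largest weight to the second moment, does.

These results have two limits of scope. Our hard environments drift, if only slightly, so we make no claim about bands that need only cover an exactly constant CDF. Our hard logging algorithms are also built for the purpose. They constrain guarantees that hold for all predictable logging policies, and leave open whether a particular algorithm such as Thompson sampling pays the same price.

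\begin{thebibliography}{99}\small
\bibitem{bps} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
\bibitem{uno} Y. Chandak et al. Universal off-policy evaluation. \emph{NeurIPS}, 2021.
\bibitem{dkw} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 1956.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{hrs} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{hu} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{horstein} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 1963.
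\bibitem{hr} S. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. \emph{Bernoulli}, 2022.
\bibitem{hlla} A. Huang, L. Leqi, Z. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{hzr} B. Hultberg, D. Zachariah and A. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.
\bibitem{isn} M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. \emph{Globecom}, 1987.
\bibitem{khamaru} K. Khamaru et al. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem{mh} P. Mineiro and S. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.
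\bibitem{np} M. Naor and B. Pinkas. Oblivious transfer and polynomial evaluation. \emph{STOC}, 1999.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{sf} O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{wlw} Y. Wan, Y. Li and X. Wu. Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620, 2026.
\bibitem{watson} G. S. Watson. Goodness-of-fit tests on a circle. \emph{Biometrika}, 1961.
\bibitem{wwrkm} I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.}, 2024. arXiv:2210.10768.
\end{thebibliography}

\appendix
\section{Proofs of the main results}\label{sec:proofs}

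\subsection{Technical lemmas}

We use Freedman's inequality \cite{freedman}: a martingale $M$ started at zero, with increments bounded in absolute value by $a$ and predictable variation $\langle M\rangle$, satisfies
\[
\PP(\exists t:\ |M_t|\ge x,\ \langle M\rangle_t\le v)\le2\exp\left(-\frac{x^2}{2(v+ax/3)}\right).
\]

\begin{lemma}[Uniformization]\label{lem:unif}
Fix $n$. For $i\le n$, draw $R_i^\circ$ uniformly from $[F_n(R_i-),F_n(R_i)]$ and add it to $\Hcal_i$. The measures $\mu_i(A):=\EE_i[w_i\1(R_i^\circ\in A)]$ depend only on the contexts, and $\sum_{i\le n}\mu_i(A)=n|A|$ for Borel $A\subseteq[0,1]$. Almost surely, $w_i\1(R_i\le r)=w_i\1(R_i^\circ\le F_n(r))$ for all $r$.
\end{lemma}
\begin{proof}
Weighting by $w_i$ changes the conditional law of $R_i$ to $G_i$, and these laws average to $F_n$. If $R\sim F_n$, its randomized transform $R^\circ$ is uniform and $R=F_n^{-1}(R^\circ)$ almost surely. The last identity also holds under each $G_i\ll F_n$.
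\end{proof}

\begin{lemma}[Independent rounds]\label{lem:indep}
If the pairs $(\omega_i,R_i)$ are independent, then
\[
\EE\sup_r\Big|\sum_i\big(\omega_i\1(R_i\le r)-\EE[\omega_i\1(R_i\le r)]\big)\Big|\le4\Big(\sum_i\EE\omega_i^2\Big)^{1/2}.
\]
In a memoryless environment, $\EE\|F_t-\bar F_t\|\le4/\sqrt t$, and $\|F_t-\bar F_t\|=O(\sqrt{\log\log t/t})$ almost surely.
\end{lemma}
\begin{proof}
Symmetrize, sort the $R_i$, and apply Doob's $L^2$ inequality to the signed partial sums. Taking $\omega_i=1$ and rewards generated under $\pi$, Jensen's inequality gives the second claim. Finally, $t\|F_t-\bar F_t\|$ is a submartingale, and changing one context changes it by at most one. McDiarmid's bound on its moment generating function, Doob's inequality on dyadic epochs, and Borel--Cantelli give the third.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\omega_i$ be a function of $w_i$ with $0\le\omega_i\le\min\{w_i,B\}$. Put
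\[
M^\omega(A):=\sum_{i\le n}\big(\omega_i\1(R_i^\circ\in A)-\EE_i[\omega_i\1(R_i^\circ\in A)]\big),\qquad M^\omega(u):=M^\omega([0,u]).
\]
For integers $1\le j_0\le j_1$,
\[
\EE\sup_u\big|M^\omega(u)-M^\omega(2^{-j_0}\lfloor2^{j_0}u\rfloor)\big|\le C\big(\sqrt{Bnj_02^{-j_0}}+Bj_1^2+n2^{-j_1}\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:unif}, the predictable variation of $M^\omega(A)$ is at most $Bn|A|$. Freedman's inequality bounds the expected maximum of $|M^\omega(A)|$ over dyadic intervals of length $2^{-j}$ by $C(\sqrt{Bnj2^{-j}}+Bj)$. Sum over $j_0\le j\le j_1$. Within an interval $A$ of the last level, nonnegativity bounds the remaining increment by $|M^\omega(A)|+n2^{-j_1}$.
\end{proof}

The remaining lemmas concern two actions, with $\pi$ always playing $1$. Action $0$ always has reward zero. A \emph{mixture} draws an environment at random before the first round.

\begin{lemma}[Sealed tables]\label{lem:table}
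Let $(\kappa_q)_{q\in\mathcal Q}$ be a finite table with entries in a finite abelian group. Let $\mathcal S_q$ be finite sets of rounds with $|\mathcal S_q|\ge\ell$ and $|\mathcal S_{q'}\setminus\mathcal S_q|\ge\ell$ for $q'\ne q$. Independently for each $q$, split $\kappa_q$ into one share per round of $\mathcal S_q$, uniformly subject to the shares summing to $\kappa_q$. In each round, let action $1$ give a reward that determines the shares of that round and whose law depends only on them.

To open entry $q$, play action $1$ surely on $\mathcal S_q$ and with probability $1/2$ in the other rounds. This reveals $\kappa_q$. Given the table and $q$, the observations are within total variation distance $|\mathcal Q|2^{-\ell}$ of a law that depends on the table only through $\kappa_q$. If no entry is opened, the same holds with a law that does not depend on the table.
\end{lemma}
\begin{proof}
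Any proper subset of an entry's shares is iid uniform. Unless all shares of some unopened entry are observed, we can therefore couple the observations with those obtained when all unopened shares are iid uniform. The exception has probability at most $|\mathcal Q|2^{-\ell}$.
\end{proof}

We use two layouts. The \emph{disjoint} layout takes $|\mathcal Q|\ell$ rounds, each holding one share. The \emph{compact} layout writes $q$ in binary, reserves two blocks of $\ell$ rounds per digit, and lets $\mathcal S_q$ contain the block selected by each digit. It takes $2\ell\lceil\log_2|\mathcal Q|\rceil$ rounds.

\begin{lemma}[Two mixtures]\label{lem:two}
Let $\PP_\zeta$, $\zeta=\pm1$, be mixtures of memoryless environments whose data laws are within total variation distance $\tau$. Let $r^*$ and $T\in[0,1]$ be functions of the data such that $\zeta\,\EE_\zeta[\bar F_n(r^*)-T]\ge a$ for both signs. Then every estimator of $F_n$ has maximal risk at least $a-\tau-4/\sqrt n$.
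\end{lemma}
\begin{proof}
Clip the estimator to $[0,1]$. Then
\[
\frac12\sum_\zeta\EE_\zeta|\bar F_n(r^*)-\widetilde F(r^*)|\ge a-\frac12\sum_\zeta\zeta\,\EE_\zeta[\widetilde F(r^*)-T]\ge a-\tau .
\]
Pass from $\bar F_n$ to $F_n$ by Lemma~\ref{lem:indep}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:band}}\label{proof:band}

Condition on the contexts. For the epoch $2^{k-1}\le t<2^k$, apply Lemma~\ref{lem:unif} with $n=2^k$, and put $S_t(A):=\sum_{i\le t}(w_i\1(R_i^\circ\in A)-\mu_i(A))$. Since $e^{x-x^2/2}\le1+x$ for $x\ge0$, the process $\exp(\lambda S_t(A)-\lambda^2W_t/2)$ is bounded by a nonnegative supermartingale started at one, for every $\lambda\ge0$. Mix over a standard half-normal $\lambda$. When $S_t\ge0$, the mixture is at least $(1+W_t)^{-1/2}\exp(S_t^2/(2(1+W_t)))$. By Ville's inequality, except with probability $a$,
\[
S_t(A)\le\sqrt{(1+W_t)\log((1+W_t)/a^2)}\qquad\text{for all }t\le n.
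\]
Use this for the $2n$ sets $[0,j/n]$ and $((j-1)/n,1]$, $1\le j\le n$, with $a=\alpha2^{-k}/(2n)\ge\alpha/(8t^2)$. The error probabilities sum to $\alpha$ over all epochs. Enlarging $[0,u]$ or $(u,1]$ to one of these sets adds at most one to $\sum_{i\le t}\mu_i$. This gives both sides of the band.

The width is $2\mathfrak B_t+1-\bar w_t$. If the conditional second moments are at most $\chi$, then $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\PP(1-\bar w_t>y)\le e^{-ty^2/(2\chi)}$. Borel--Cantelli completes the proof. \qed

\subsection{The hard instance}\label{proof:instance}

Let $n,\chi,B,b,\Lambda$ be as in Theorem~\ref{thm:rate}, and suppose that $\Lambda$ exceeds a large universal constant. Set
\begin{gather*}
d:=\lfloor\Lambda/4\rfloor,\qquad K:=2^d-1,\qquad B_0:=1+(\chi-1)K,\\
m:=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad N:=\frac m{KB_0},\qquad\delta:=\frac1{4\sqrt N}.
\end{gather*}
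Both $B/\chi$ and $n/\chi$ are at least $e^{\Lambda-1}$. Hence $B_0\le\chi K\le B$ and $N\ge e^{\Lambda/2-1}/\Lambda\ge1$.

\paragraph{Step 1: The environments.}
Take a complete binary tree with $d$ levels and $K$ nodes, and call the children of a node \emph{inner} and \emph{outer}. Divide $[0,1]$ into $2K$ equal slots, two per node, arranged recursively as
\[
[\text{left slot}]\ [\text{inner subtree}]\ [\text{right slot}]\ [\text{outer subtree}].
\]
An empty subtree occupies a single point. Let $\phi_v$ be the CDF of the uniform law on the left slot of $v$, minus that of its right slot. It takes values in $[0,1]$, equals one on the inner subtree, and vanishes outside the span of the two slots. At each $r$, at most one $\phi_v$ per level is nonzero.

The context selects the uniformly distributed node $\lceil KX_t\rceil$. Draw independent $\Xi_v$ uniform on $[-1,1]$, and put $s_v:=\sign\Xi_v$. Phase $j=1,\dots,d$ begins with $m$ \emph{sampling rounds}. In context $v$, action $1$ yields a uniform point in one of the two slots of $v$. The left slot has probability $(1+\delta s_v)/2$ if $v$ is on level $j$, and $1/2$ otherwise.

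If the rewards observed in context $v$ during its phase have $S$ more lefts than rights, the posterior odds of $s_v=1$ are $((1+\delta)/(1-\delta))^S$. Let $\mathrm{med}(S)$ be the resulting posterior median of $\Xi_v$. Phase $j$ ends with a sealed table of the signs
\[
\kappa_{v,S}:=\zeta\,\sign(\Xi_v-\mathrm{med}(S)),\qquad v\text{ on level }j,\quad S\in\mathbb Z,\quad|S|\le2\sqrt N.
\]
Use the disjoint layout with $\ell=\lceil2\log_2n\rceil$. To encode a one-bit share, divide $[0,1]$ into $2n$ equal cells and draw the reward uniformly from the even or the odd cells. The $d$ tables have at most $5K\sqrt N\le5\sqrt n$ entries in total, so they occupy at most $n/2$ rounds. Any remaining rounds have uniform rewards. This defines the mixture $\PP_\zeta$.

Let $\Delta:=m\delta/(2K)$, so that $\sqrt{(\chi-1)m}\le8\Delta\le\sqrt{\chi m}$. Every $\bar G_t$ has density at most two. In the sampling rounds of phase $j$,
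\begin{equation}\label{eq:drift}
\bar G_t(r)-r=\frac\Delta m\sum_{v\text{ on level }j}s_v\phi_v(r),\qquad r\in[0,1].
\end{equation}
In all other rounds, $|\bar G_t(r)-r|\le1/n$.

\paragraph{Step 2: The algorithm.}
Start at the root $v_1$. In the sampling rounds of phase $j$, play action $1$ with probability $1/B_0$ in context $v_j$, and surely in other contexts. Let $S_j$ be the observed excess of lefts in context $v_j$. If $|S_j|\le2\sqrt N$, open entry $(v_j,S_j)$; otherwise open nothing. Move to the inner child if the value $+1$ was read, and to the outer child otherwise. After phase $d$ the search reaches an empty subtree, whose position we call $r^*$. Play action $1$ in any remaining rounds.

This algorithm uses $2d\le b$ batches. Its weights are at most $B_0$, and $\EE[w_t^2\mid\Hcal_{t-1}]\le\chi$ in every environment of the mixtures.

\paragraph{Step 3: The data hide $\zeta$.}
Replace each table's observations by the ideal law in Lemma~\ref{lem:table}. This changes either data law by at most $1/n$. In the ideal experiment, the sampling data of phase $j$ depend on fresh variables whose law does not involve $\zeta$. Given all earlier data, an opened entry is a fair sign, by the definition of the median. The level-$j$ variables are never used again. The ideal law is thus the same for both signs, and the true data laws are within $2/n$.

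\paragraph{Step 4: The errors accumulate.}
Let $g_j:=s_{v_j}\1(\text{move }j\text{ is inner})$. These variables are iid under $\PP_\zeta$, and \eqref{eq:drift} gives
\begin{equation}\label{eq:gain}
\Big|n(\bar F_n(r^*)-r^*)-\Delta\sum_{j=1}^dg_j\Big|\le1.
\end{equation}
Let $O_j$ be the event that an entry is opened. Since $\EE S_j^2\le N+N^2\delta^2=17N/16$, we have $\PP(O_j)\ge2/3$. If $p$ is the posterior probability that $s_{v_j}=1$, a direct calculation gives
\[
\EE\big[s_{v_j}\sign(\Xi_{v_j}-\mathrm{med}(S_j))\mid S_j\big]=2\min\{p,1-p\}.
\]
On $O_j$ the absolute log odds are at most $2.1\,\delta\cdot2\sqrt N<\log3$, so this is at least $1/2$. By symmetry, $\EE[s_{v_j}\1_{O_j}]=0$. Writing $\1(\kappa=1)=(1+\kappa)/2$, we conclude that
\begin{equation}\label{eq:mean}
\zeta\,\EE_\zeta g_j\ge1/6 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:anytime}}\label{proof:anytime}

Concatenate hard instances of lengths $n_k=2^k$, $k\ge k_0$, with $\chi=2$ and $B=b=\infty$. They share the sign $\zeta$ and are otherwise independent. Let $\mathcal P$ contain all resulting environments. The two data laws are within $\sum_k2/n_k\le\eps$ when $k_0$ is large. Claim (b) follows from \eqref{eq:drift}. The weights are $O(t^{1/4})$, so $\sum_t\EE w_t^4/t^2<\infty$, and the martingale strong law gives (a).

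Let $r_k^*$ be the endpoint of the search in epoch $k$, and consider $t$ in epoch $k+1$, so that $n_k\le t\le4n_k$. By \eqref{eq:mean} and Hoeffding's inequality, $\zeta\sum_jg_j\ge d/12$ in epoch $k$ except with probability $e^{-ck}$. By \eqref{eq:gain}, epoch $k$ therefore contributes at least $c\sqrt{n_kk}$ to $\zeta t(\bar F_t(r_k^*)-r_k^*)$, for all large $k$ almost surely.

The signs $s_v$ of the other epochs are independent of $r_k^*$. Given $r_k^*$, the sampling phases of those epochs contribute independent symmetric terms. By \eqref{eq:drift}, the squared sizes of these terms, through epoch $k+1$, sum to at most $n_k$. An unfinished phase contributes a fraction of its term. The maximal Hoeffding inequality and Borel--Cantelli bound the total by $O(\sqrt{n_k\log k})$, uniformly over $t$ in epoch $k+1$. The other rounds contribute $O(k)$.

Write $r_t:=r_k^*$. With Lemma~\ref{lem:indep}, we obtain that $\PP_\zeta$-almost surely,
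\[
\zeta\,(F_t(r_t)-r_t)\ge c\sqrt{\log t/t}\qquad\text{for all large }t.
\]
A band valid throughout $\mathcal P$ is valid under both mixtures. With $\PP_+$-probability at least $1-\alpha$, it eventually has $U_t(r_t)\ge r_t+c\sqrt{\log t/t}$. With $\PP_-$-probability at least $1-\alpha$, it eventually has $L_t(r_t)\le r_t-c\sqrt{\log t/t}$. Both events depend only on the data, so their intersection has $\PP_+$-probability at least $1-2\alpha-\eps$. Some environment in the mixture gives it at least this probability. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{proof:rate}

\paragraph{Step 1: The lower bound.}
For large $\Lambda$, apply Lemma~\ref{lem:two} to the hard instance with $T=r^*$. By \eqref{eq:gain} and \eqref{eq:mean}, the risk is at least $\Delta d/(6n)-3/n-4/\sqrt n\ge c\sqrt{\chi\Lambda/n}$. For bounded $\Lambda$, play action $1$ with constant probability $1/\chi$, and compare Bernoulli rewards with means $1/2\pm\sqrt{\chi/n}/8$. The Kullback--Leibler divergence between the data laws is at most $1/4$, so Le Cam's two-point bound gives risk at least $c\sqrt{\chi/n}$.

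\paragraph{Step 2: The bound in terms of $b$.}
Given the contexts and the history before a batch, its rounds are independent. Applying Lemma~\ref{lem:indep} in each batch, followed by Cauchy--Schwarz, gives $n\EE\|\widehat F_n-F_n\|\le4\sqrt{b\chi n}$.

\paragraph{Step 3: The bound in terms of $n$.}
Define $M:=M^w$ as in Lemma~\ref{lem:chain}, so that $n\|\widehat F_n-F_n\|\le\sup_u|M(u)|$. Let $J:=\lceil\sqrt{n/\chi}\,\rceil$. For $\lambda>0$, nonnegativity implies
\[
\EE\exp\Big(-\lambda M(A)-\frac{\lambda^2}2\sum_i\EE_iw_i^2\Big)\le1 .
\]
The expected maximum of $-M(A)$ over the sets $[0,j/J]$ and their complements is therefore at most $\log(2J+2)/\lambda+\lambda\chi n/2$. Also $M(A)=M(1)-M(A^c)$ and $\EE|M(1)|\le\sqrt{\chi n}$. By monotonicity, leaving the grid costs at most $n/J$. Optimizing $\lambda$ yields
\begin{equation}\label{eq:unbounded}
n\EE\|\widehat F_n-F_n\|\le\sqrt{2\chi n\log(2J+2)}+2\sqrt{\chi n}.
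\end{equation}

\paragraph{Step 4: The bound in terms of $B$.}
By Step 3 we may assume that $B/\chi\le(n/\chi)^{1/4}$. Take $j_0=\lceil\log_2(2B/\chi)\rceil$ and $j_1=\lceil\log_2(2n/\chi)\rceil$. Then $Bj_1^2\le C\sqrt{\chi n}$, so the bound in Lemma~\ref{lem:chain} is at most $C\sqrt{\chi nj_0}$. For $0<\lambda\le1/B$, we have $\EE\exp(\pm\lambda M(u)-\lambda^2\sum_i\EE_iw_i^2)\le1$. The expected maximum of $|M|$ on the grid of mesh $2^{-j_0}$ is thus at most $C(\sqrt{\chi nj_0}+Bj_0)$, which completes the proof. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:constant}}\label{proof:upper}

Put $V:=(\chi-1)n$ and $\beta:=\log B$. Then $\EE\sum_ie_i^2\le\EE\sum_i(w_i-1)^2\le V$. Let $K$ be a power of two in $[B\beta^4,2B\beta^4)$, and let $\lambda:=\sqrt{24\log K/V}$. Both $\lambda B$ and $\eta B^2$ vanish polynomially in $n$.

By Lemma~\ref{lem:unif} we may work on $[0,1]$, with $f_i(u):=\1(R_i^\circ\le u)$ in \eqref{eq:ewma}. Set
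\[
\xi_i:=e_i(f_i-\widehat G_i)-\EE_i[e_i(f_i-\widehat G_i)],\qquad M_t:=\sum_{i\le t}\xi_i .
\]
The error $n(\widetilde F_n-F_n)$ is $M^{w\wedge1}+M_n$, evaluated at $u=F_n(r)$. Lemma~\ref{lem:chain} with $B=j_0=1$ gives $\EE\|M^{w\wedge1}\|=O(\sqrt n)$. Here and below we take $j_1=\lceil\log_2n\rceil$.

\paragraph{Step 1: Reduction to a grid.}
Write $M_n=M^e-\Gamma$, where $\Gamma:=\sum_i(e_i-\EE_ie_i)\widehat G_i$. By Lemma~\ref{lem:chain}, rounding $u$ down to the grid $\mathcal G:=\{0,1/K,\dots,1\}$ changes $M^e$ by $O(\sqrt n)$ in expected supremum. With $a_j:=\eta e_j^2$,
\[
\Gamma=\sum_ja_jf_j\sum_{i>j}(e_i-\EE_ie_i)\prod_{j<l<i}(1-a_l).
\]
Summation by parts bounds each inner sum by $2Z^*$, where $Z^*:=\max_t|\sum_{i\le t}(e_i-\EE_ie_i)|$ has $L^2$ norm at most $2\sqrt V$. Rounding therefore changes $\Gamma$ by at most
\[
2Z^*\eta B\,\max_A\sum_jw_j\1(R_j^\circ\in A),
\]
where $A$ ranges over the grid cells. The variances of these cell sums add to at most $\chi n$, so their maximum has $L^2$ norm at most $n/K+\sqrt{\chi n}$. By Cauchy--Schwarz, the display has expectation $O(\sqrt n)$. It remains to bound $\max_{\mathcal G}|M_n|$.

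\paragraph{Step 2: A potential function.}
Let $\rho_t$ be the distribution on $\mathcal G$ proportional to $e^{\lambda M_t}$, and let $Q_t(g):=\Var_{u\sim\rho_t}g(u)$. The potential $\Psi_t:=\lambda^{-1}\log\sum_{\mathcal G}e^{\lambda M_t}$ dominates $\max_{\mathcal G}M_t$. Since $|\xi_i|\le2B$,
\[
\Psi_i-\Psi_{i-1}\le\int\xi_i\,d\rho_{i-1}+\frac\lambda2e^{4\lambda B}Q_{i-1}(\xi_i).
\]
The first terms sum to a martingale of $L^2$ norm at most $\sqrt V$. The differences $Q_{i-1}(\xi_i)-e_i^2Q_{i-1}(f_i-\widehat G_i)$ have nonpositive conditional means and second moments at most $CB^2\EE e_i^2$. Hence
\begin{equation}\label{eq:potential}
\max_{\mathcal G}M_n\le\frac{\log(K+1)}\lambda+\frac\lambda2e^{4\lambda B}\sum_ie_i^2Q_{i-1}(f_i-\widehat G_i)+\mathrm{Rem},
\end{equation}
where $\EE|\mathrm{Rem}|=O(\sqrt V)$.

\paragraph{Step 3: The distribution $\rho_t$ moves slowly.}
Fix $\eps>0$ and split time into blocks. A block that starts after time $s$ ends at time $n$ or at the first $t$ with
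\[
\sum_{s<i\le t}\EE_ie_i^2\ge V/\beta^3\qquad\text{or}\qquad\lambda\max_{\mathcal G}|M_t-M_s|>\eps .
\]
For each $i$ in the block, $\rho_{i-1}\le e^{2\eps}\rho_s$, and so $Q_{i-1}\le e^{2\eps}Q_s$. The predictable variation of each coordinate within a block is at most $V/\beta^3+B^2$. By Freedman's inequality, the conditional probability of the second ending is at most $2(K+1)e^{-c\eps^2\beta^2}\le1/2$ for large $n$. The expected number of endings of the first kind is at most $\beta^3$. The number $\mathcal N$ of blocks thus satisfies $\EE\mathcal N\le2(\beta^3+1)$.

\paragraph{Step 4: The moving average achieves variance $1/12$.}
Fix a block and write $Q=Q_s$. Generate $u\sim\rho_s$ as the quantile transform of a uniform variable $\Upsilon$, and let $G(u):=\EE[\Upsilon\mid u]$. Each $f_i(u)$ equals $\1(\Upsilon>x)$ for some $x$. Thus $f_i-G$ is a conditional expectation of $\1(\Upsilon>x)-\Upsilon$, and $Q(f_i-G)\le1/12$. As $Q$ is a nonnegative quadratic form, \eqref{eq:ewma} implies
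\[
a_i(1-a_i)Q(f_i-\widehat G_i)\le a_iQ(f_i-G)+Q(\widehat G_i-G)-Q(\widehat G_{i+1}-G).
\]
Telescope within each block, using $Q(\widehat G_i-G)\le1$, to obtain
\[
\sum_ie_i^2Q_{i-1}(f_i-\widehat G_i)\le\frac{e^{2\eps}}{1-\eta B^2}\Big(\frac1{12}\sum_ie_i^2+\frac{\mathcal N}\eta\Big).
\]
The same argument applies to $-M_n$, with the same blocks and the same right-hand side. Since $\EE\mathcal N/\eta=o(V)$, \eqref{eq:potential} gives
\[
\EE\max_{\mathcal G}|M_n|\le(e^{2\eps}+o(1))\Big(\frac{\log K}\lambda+\frac{\lambda V}{24}\Big)=(e^{2\eps}+o(1))\sqrt{\frac{V\log K}6}.
\]
Finally, $\log K\sim\log B$ and $\eps$ is arbitrary. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:constant}}\label{proof:lower}

We replace each binary decision of Appendix~\ref{proof:instance} by a more efficient search. Steps 1 and 2 describe that search with Gaussian noise. Steps 3 to 5 embed it in a bandit. Fix a small $\eps>0$.

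\paragraph{Step 1: A Gaussian search.}
Let $Z=(Z_1,\dots,Z_k)$ be a Brownian bridge at the points $l/k$, and let $\bar Z$ be its average. Its covariance is that of $(\1(J\le l))_l$ for $J$ uniform on $\{1,\dots,k\}$. For each $l$, the variable $\1(J\le l)-(k-J+1)/k$ is uniform on $k$ consecutive multiples of $1/k$. Hence $\Var(Z_l-\bar Z)=(1-k^{-2})/12$.

Take $k$ large. By clipping, rounding and recentering $Z-\bar Z$, choose an odd map $\psi$ with finite range such that $Y:=\psi(Z)$ satisfies
\[
\sum_lY_l=0,\qquad\max_l\EE Y_l^2\le\frac1{12},\qquad\frac1k\sum_l\EE Z_lY_l\ge\frac{1-\eps}{12}.
\]
Next choose $\lambda>0$ so small that $\lambda|Y_l|\le1/2$ and
\[
\iota:=\max_l\EE[(1+\lambda Y_l)\log(1+\lambda Y_l)]<(1+\eps)\lambda^2/24 .
\]

Let $Z^1,\dots,Z^D$ be iid copies of $Z$, let $Y^s:=\psi(Z^s)$, and let $p_0$ be the uniform density on $[0,1)$. At step $s$, cut $[0,1)$ into $k$ half-open intervals of equal $p_{s-1}$-mass. Call their left endpoints $a_{s,1}<\dots<a_{s,k}$, and let $l_s(x)$ be the index of the interval containing $x$. Define the next density by
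\[
p_s(x):=p_{s-1}(x)\big(1+\lambda Y^s_{l_s(x)}\big).
\]
Finally, draw $x^*\sim p_D$. Each $p_s(x)$ is a martingale in $s$, so $x^*$ has density $p_s$ given the first $s$ steps. Consequently
\[
\EE Z^s_{l_s(x^*)}=\frac1k\sum_l\EE[Z_l(1+\lambda Y_l)]\ge(1-\eps)\frac\lambda{12}.
\]

\paragraph{Step 2: The resolution that the search needs.}
Let $K_0:=\lceil\exp((1+\eps)D\lambda^2/24)\rceil$ and $\check x:=\lfloor K_0x^*\rfloor/K_0$. Given $x^*=x$, the law of the steps is reweighted by $p_D(x)$. The increments of $\log p_s(x)$ are then bounded, with conditional means at most $\iota$. Azuma's inequality gives $\PP(\max_sp_s(x^*)>K_0/D)\to0$ as $D\to\infty$.

The indices $l_s(\check x)$ and $l_s(x^*)$ can differ only if $x^*$ lies in one of at most $k$ cells of length $1/K_0$, which are determined by the first $s-1$ steps. This has probability at most $k/D+\PP(p_{s-1}(x^*)>K_0/D)$. By Cauchy--Schwarz, we can fix $D$ so large that
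\begin{equation}\label{eq:search}
\EE Z^s_{l_s(\check x)}\ge(1-2\eps)\frac\lambda{12}\quad\text{for all }s\le D,\qquad D\lambda^2\ge\frac{24\log K_0}{1+2\eps}.
\end{equation}
Let $H$ be the number of possible histories $(Y^1,\dots,Y^{s-1})$ with $s\le D$. None of $k,\lambda,D,K_0,H$ depends on $n$.

\paragraph{Step 3: The environments.}
Let $d$ be the largest integer such that, with $K:=HK_0^d$, we have $B_0:=1+(\chi-1)K\le B$. Then $d\log K_0\sim\log B$. Contexts are iid uniform on $K$ labels. There are $dD$ phases $(j,s)$, with $j\le d$ and $s\le D$, in lexicographic order. Each has $m$ sampling rounds followed by a sealed table. The tables will take $O(\log^3n)$ rounds in total, so we may choose $m\sim n/(dD)$ with only $O(\log^3n)$ non-sampling rounds. Put $N:=m/(KB_0)$. It tends to infinity because $B\le n^\gamma$.

In phase $(j,s)$, assign a distinct context to each pair consisting of a $K_0$-adic interval $I$ of length $K_0^{1-j}$ and a history of length $s-1$. Unassigned contexts have reward zero. The history determines the points $a_{s,l}$. Round them up to multiples of $1/K_0$, map them affinely from $[0,1]$ onto the closure of $I$, and shift the $l$th by $lK_0^{-d}/(4k)$ to make them distinct. In this context, the reward of action $1$ is the $l$th point with probability $\theta_l$. The vectors $\theta$ are drawn from $\mathrm{Dirichlet}(\sqrt N,\dots,\sqrt N)$, independently across phases and contexts.

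For each possible vector $\mathbf c$ of observed counts, define the normalized posterior error
\[
\mathcal E^{\mathbf c}_l:=\sqrt N\sum_{l'\le l}\big(\theta_{l'}-\EE[\theta_{l'}\mid\mathbf c]\big).
\]
Fix an $L^1$-optimal coupling of the posterior law of $\mathcal E^{\mathbf c}$ with the law of $Z$. Before the experiment, use its conditional kernel to draw $Z^{\mathbf c}$ from $\theta$, for every context and every $\mathbf c$. The table stores $\psi(\zeta Z^{\mathbf c})$, with the range of $\psi$ identified with a cyclic group. It has at most $K(n+1)^k$ entries. In the compact layout, $O(\log^2n)$ rounds make the error in Lemma~\ref{lem:table} at most $n^{-2}$.

\paragraph{Step 4: The algorithm.}
Maintain an interval, initially $[0,1)$, and a search history. Together they identify an \emph{active} context. In the sampling rounds, play action $1$ with probability $1/B_0$ in that context and surely elsewhere. Open the entry for the active context and its observed counts, and use it as $Y^s$. After $D$ phases, draw $x^*$ using the seed, replace the interval by its subinterval corresponding to $[\check x,\check x+1/K_0)$, and restart the search. Let $r^*$ be the midpoint of the final interval. The weights are at most $B$, and $\EE W_n\le\chi n$.

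Given all preceding data, the active pair $(\mathcal E^{\mathbf c},Z^{\mathbf c})$ has the law of the chosen coupling. In particular, $\zeta Z^{\mathbf c}$ has exactly the law of $Z$, for either sign. The algorithm therefore runs the search of Step 1 on these vectors. Reveal all inactive vectors $\theta$ to the analyst as extra data. As in Appendix~\ref{proof:instance}, the ideal data law does not depend on $\zeta$, so the true data laws are within $2/n$.

\paragraph{Step 5: The accumulated error.}
The active counts have the same law in every phase, and $c_l=(1+o_\PP(1))N/k$. The posterior is Dirichlet with parameters $\sqrt N+c_l$. Its gamma representation and variance formula show that, in probability, the posterior law of $\mathcal E^{\mathbf c}$ converges to that of $Z$ together with its second moments. The total count is binomial with mean $N$, so
\[
\EE\|\mathcal E^{\mathbf c}\|^2\le kN\,\EE\Big[\frac1{1+\sum_lc_l}\Big]\le k .
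\]
By uniform integrability, $\EE\|\mathcal E^{\mathbf c}-Z^{\mathbf c}\|\to0$.

Let $T$ be the contribution of the sampling rounds to $\bar F_n(r^*)$ when each active $\theta$ is replaced by its posterior mean. It is a function of the augmented data. In phase $(j,s)$, exactly $l_s(\check x)$ of the active reward values lie below $r^*$, where $\check x$ is the output of search $j$. Hence
\[
n(\bar F_n(r^*)-T)=\frac m{K\sqrt N}\sum_{j,s}\mathcal E^{\mathbf c}_{l_s(\check x)}+O(\log^3n),
\]
and $m/(K\sqrt N)\ge\sqrt{(\chi-1)m}$. By \eqref{eq:search},
\begin{align*}
\zeta\,\EE_\zeta[\bar F_n(r^*)-T]&\ge(1-2\eps-o(1))\frac{\lambda dD\sqrt{(\chi-1)m}}{12n}\\
&\ge\frac{1-2\eps-o(1)}{\sqrt{1+2\eps}}\sqrt{\frac{(\chi-1)\log B}{6n}} .
\end{align*}
Apply Lemma~\ref{lem:two} and let $\eps\downarrow0$. \qed

\end{document}
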